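\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\centerline{\Large\bf Short Proofs for Inference with Many Weak Instruments}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip

\noindent{\small Mikusheva and Sun (2022) show that with $K$ instruments a consistent test requires the concentration parameter to grow faster than $\sqrt K$, and that a jackknife Anderson-Rubin (AR) test with a cross-fit variance estimator attains this boundary. We give short proofs of both results under the original assumptions. The impossibility result follows from one application of the Cauchy-Schwarz inequality and holds in finite samples. All results on variance estimation follow from one law of large numbers, whose proof needs no enumeration of index patterns. The same law yields the theorem behind their pre-test. We also correct a uniformity claim in their power theorem. The correction does not affect size, power curves or consistency.}
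\smallskip

\noindent\texttt{Key words:} many instruments, weak identification, Efron-Stein inequality.
\smallskip

\noindent\texttt{JEL classification codes:} C12, C36, C55.

\section{Introduction}

Judge designs and interacted quarter-of-birth dummies lead to instrumental variables (IV) regressions in which the number of instruments $K$ is large and each instrument carries little information. Mikusheva and Sun (2022), hereafter MS, determine when such data can distinguish two values of the structural coefficient. Their main result has two halves. No test is consistent if the concentration parameter is of order $\sqrt K$ (their Theorem 1). If it is of larger order, then within the range $o(K)$ that they study, a jackknife AR test is consistent, and this test has correct size whatever the strength of the instruments (their Theorems 2--4). This paper gives simpler proofs of both halves. We keep the numbering of their theorems.

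For the first half, MS pass to a sufficient statistic, restrict attention to rotation-invariant tests, derive a limit experiment, and transfer its power bound by a theorem of M\"uller (2011). We need none of these steps. We give the first stage coefficients random signs and bound the mean of the reciprocal of the resulting likelihood ratio. This produces an explicit bound on power at every sample size.

For the second half, the difficulty lies in the variance estimator, which is a quartic polynomial in the errors. MS expand it, sort the terms by which indexes coincide and by powers of the distance to the null, and bound each type of term. We instead treat the estimator as a weighted sum of products of four linear forms and ask how much it changes when one error is set to zero. An operator norm bound controls these changes all at once. The resulting Lemma \ref{lem:lln} covers the null, the alternative, and the estimators in the pre-test (their Theorem 5). Lemmas 2 and 3 of MS and the seven supplementary lemmas invoked in their appendix are then not needed. We also prove the central limit theorem (CLT) that MS import. Beyond textbook probability, we use only the Efron-Stein and Marcinkiewicz-Zygmund inequalities.

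One statement of MS cannot be proved as printed. Their Theorem 4 approximates the distribution function of the AR statistic uniformly over all arguments $z$. We show that this is true when the concentration parameter is $o(K^{2/3})$ and can fail when it is of order $K^{2/3}$. The failure occurs only at arguments that diverge with $K$. For bounded $z$, and hence for every significance level, we prove the approximation on the whole range they consider. All other assertions of their five theorems are proved in full.

{\bf Relation to the Literature}. The statistics, the five theorems in their asymptotic form, and the unbiasedness of the variance estimator are due to MS, whose proofs are the closest earlier work. The CLT they use comes from Chao et al.\ (2012). Kline et al.\ (2020) analyze a related variance estimator by separating its linear, quadratic, cubic and quartic terms. Lim et al.\ (2024) and Crudu et al.\ (2026) adapt the estimator of MS to other statistics. Sunada et al.\ (2026) develop a general theory of cross-fit variance estimation, in which the law of large numbers for the quartic form is a hypothesis to be verified in each application. They also find a third-moment term in the bias of the estimator, and this term drives our counterexample. We are not aware of an earlier proof of the MS theorems that avoids the term-by-term expansion.

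Our tools are classical. Random-sign mixtures are the standard route to lower bounds in signal detection (Baraud, 2002; Ingster and Suslina, 2003). Comparing an alternative with a completely unidentified model is familiar from Dufour (1997). The CLT is proved by Lindeberg replacement, as in Rotar' (1979) and Mossel et al.\ (2010). Bounding a variance through the effect of deleting one observation goes back to Efron and Stein (1981). Our contribution is to formulate the problem so that these tools suffice.

Section \ref{sec:weak} treats the impossibility result, Section \ref{sec:AR} the jackknife AR test, and Section \ref{sec:pre} the pre-test. Section \ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Weak Identification with Many Instruments}\label{sec:weak}

The model is
\begin{equation}\label{eq:model}
Y_i=\beta X_i+e_i,\qquad X_i=\Pi_i+v_i,\qquad i=1,\dots,N.
\end{equation}
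The errors $\epsilon_i=(e_i,v_i)'$ have mean zero and are independent across $i$. The vector $\Pi=(\Pi_1,\dots,\Pi_N)'$ and the $N\times K$ instrument matrix $Z$, of rank $K$, are non-random. The null hypothesis is $H_0:\beta=\beta_0$.

\begin{theorem}\label{thm:neg}
Suppose that $\Pi=Z\pi$ and that the reduced-form errors $(Y_i-\beta\Pi_i,v_i)'$ are i.i.d.\ $\mathcal N(0,\Omega)$, with $\Omega$ known and nonsingular. Let $\alpha\in(0,1)$, and let $\psi$ be any test, with values in $[0,1]$, such that $\E_{\beta_0,\pi}\psi\le\alpha$ for all $\pi\in\R^K$. Given $\beta^*$, put $a=(\beta^*,1)'$, $\sigma_v^2=\Omega_{22}$ and $\gamma=\sigma_v^2\,a'\Omega^{-1}a$. Then for all $N$, $K$ and $C_0\ge0$,
$$
\min_{\pi:\ \frac{\pi'Z'Z\pi}{\sigma_v^2\sqrt K}=C_0}\E_{\beta^*,\pi}\psi\ \le\ 1-(1-\alpha)^2\exp\left(-\tfrac34C_0^2\gamma^2\right).
$$
\end{theorem}

The right side is less than one and does not depend on $\psi$, $N$ or $K$. Maximizing over $\psi$ and letting $N\to\infty$ gives Theorem 1 of MS.

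The proof shows where $\sqrt K$ comes from. The distribution with $\pi=0$ belongs to the null. Give each of $K$ orthonormalized instruments a standardized coefficient $\pm r$ with a random sign. Averaging over the sign leaves a discrepancy from $\pi=0$ of order $r^4$ per instrument. The total discrepancy $Kr^4$ is therefore bounded when the concentration parameter, which is proportional to $Kr^2$, is $O(\sqrt K)$.

\section{Jackknife AR}\label{sec:AR}

Let $P=Z(Z'Z)^{-1}Z'$ and $M=I-P$. Write $M_i$ for row $i$ of $M$, and $P_0$ for the matrix $P$ with its diagonal set to zero. Sums over $i\ne j$ run over ordered pairs. For $x\in\R^N$ define
$$
\widehat\Phi[x]=\frac2K\sum_{i\ne j}\widetilde P_{ij}^2\,x_ix_j(M_ix)(M_jx),\qquad
\widetilde P_{ij}^2=\frac{P_{ij}^2}{M_{ii}M_{jj}+M_{ij}^2}.
$$
With $e(\beta_0)=Y-\beta_0X$ and $\widehat\Phi=\widehat\Phi[e(\beta_0)]$, the statistic of MS is
$$
AR(\beta_0)=\frac{e(\beta_0)'P_0\,e(\beta_0)}{\sqrt{K\widehat\Phi}}.
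$$
The test compares it with the quantile $z_{1-\alpha}$ of the standard normal distribution function $F$. Statistics may be defined arbitrarily when a variance estimate is not positive, an event whose probability vanishes in all results below. The following assumptions are those of MS. Their constants do not depend on $N$.

\begin{ass}\label{ass:P}
$K\to\infty$ as $N\to\infty$, and $\max_iP_{ii}\le\delta<1$.
\end{ass}

\begin{ass}\label{ass:err}
The errors are independent across $i$, with mean zero and uniformly bounded sixth moments. The eigenvalues of their covariance matrices lie in $[c^*,C^*]$, where $c^*>0$.
\end{ass}

The numerator is handled by the next lemma. We state it for bilinear forms, because the proof is the same and Section \ref{sec:pre} needs this case.

\begin{lemma}\label{lem:clt}
Let the pairs $(\xi_i,\zeta_i)$ be independent across $i$, with mean zero and uniformly bounded third absolute moments. Then $Q=\xi'P_0\zeta/\sqrt K$ satisfies, for all real $s$,
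$$
\left|\E\exp(\mathrm isQ)-\exp\left(-s^2\Var(Q)/2\right)\right|\le C|s|^3/\sqrt K.
$$
\end{lemma}

\subsection{Variance estimation}

For $\xi$ with independent mean-zero coordinates, the variance of $\xi'P_0\xi/\sqrt K$ is
$$
\Phi[\xi]=\frac2K\sum_{i\ne j}P_{ij}^2\Var(\xi_i)\Var(\xi_j).
$$
If $\beta=\beta_0+\Delta$, then $e(\beta_0)=\Delta\Pi+\eta$ with $\eta=e+\Delta v$. The quantity to be estimated is $\Phi=\Phi[\eta]$, which depends on $\Delta$.

\begin{theorem}\label{thm:null}
Suppose that Assumption \ref{ass:P} holds, that the errors $e_i$ satisfy Assumption \ref{ass:err}, and that $\beta=\beta_0$. Then $\E|\widehat\Phi/\Phi-1|\le CK^{-1/6}$. Consequently $\widehat\Phi/\Phi\to^p1$ and $AR(\beta_0)\Rightarrow\mathcal N(0,1)$, with no restriction on $\Pi$.
\end{theorem}

\begin{theorem}\label{thm:alt}
Suppose that Assumption \ref{ass:P} holds, that the errors $\epsilon_i$ satisfy Assumption \ref{ass:err}, and that $\Pi'M\Pi\le C\,\Pi'\Pi/K$. Whenever $\Delta^2\Pi'\Pi\le K$,
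$$
\E\left|\widehat\Phi/\Phi-1\right|\le C\left(K^{-1/6}+\sqrt{\Delta^2\Pi'\Pi/K}\right).
$$
In particular, $\widehat\Phi/\Phi\to^p1$ along any sequence of $\Delta$ with $\Delta^2\Pi'\Pi/K\to0$.
\end{theorem}

Apart from unbiasedness, the proof uses three facts: the weights $\widetilde P_{ij}^2$ have bounded row sums, their total is $O(K)$, and $M$ is a contraction. These imply that the gradient of $K\widehat\Phi$ in the errors has squared length of order $K$, however the entries of $P$ are arranged. For bounded errors, the Efron-Stein inequality then shows that $K\widehat\Phi$ has variance $O(K)$ under the null. H\"older's inequality accounts both for truncating the errors and for adding the mean $\Delta\Pi$.

\subsection{Power of the Jackknife AR test}

Let $\mu^2=\Pi'P_0\Pi$, and define the approximation error
$$
\mathcal E_N(\Delta,z)=\left|\PP_{\beta_0+\Delta}\{AR(\beta_0)<z\}-F\left(z-\frac{\Delta^2\mu^2}{\sqrt{K\Phi}}\right)\right|.
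$$

\begin{theorem}\label{thm:power}
Suppose that Assumption \ref{ass:P} holds, that the errors $\epsilon_i$ satisfy Assumption \ref{ass:err}, that $\Pi'M\Pi\le C\,\Pi'\Pi/K$, and that $\Pi'\Pi/K\to0$.
\begin{enumerate}
\item[(a)] For every $\bar z<\infty$, \ $\sup_{\Delta\in\R}\sup_{|z|\le\bar z}\mathcal E_N(\Delta,z)\to0$.
\item[(b)] If $\Delta\ne0$ is fixed and $\mu^2/\sqrt{K\Phi}\to\infty$, then $\PP_{\beta_0+\Delta}\{AR(\beta_0)\ge z_{1-\alpha}\}\to1$.
\item[(c)] If $\Pi'\Pi/K^{2/3}\to0$, then $\sup_{\Delta\in\R}\sup_{z\in\R}\mathcal E_N(\Delta,z)\to0$.
\end{enumerate}
\end{theorem}

Part (a) gives the power curve at every significance level, and it removes the restriction of MS to bounded $\Delta$. Part (b) is the converse to Theorem \ref{thm:neg}, since $\mu^2\ge(1-\delta)\pi'Z'Z\pi$ when the first stage is linear.

MS assert the conclusion of (c), for bounded $\Delta$, assuming only $\Pi'\Pi/K\to0$. They deduce it from $\widehat\Phi/\Phi\to^p1$. However, the error in $\widehat\Phi$ multiplies the drift $\Delta^2\mu^2/\sqrt{K\Phi}$, which may diverge, so a rate is needed. The next result shows that the rate condition in (c) is sharp.

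\begin{proposition}\label{prop:ex}
There is a sequence of models with $M\Pi=0$ and $\Pi'\Pi=2K^{2/3}$ that satisfies Assumptions \ref{ass:P} and \ref{ass:err} and has $\liminf\sup_z\mathcal E_N(1,z)>0$.
\end{proposition}

\section{Pre-test for Weak Identification}\label{sec:pre}

The same two lemmas give the joint distribution on which the pre-test of MS is based. Put $Q_{Xe}=X'P_0e/\sqrt K$ and $Q_{XX}=X'P_0X/\sqrt K$. Let $\Psi$ and $\Upsilon$ be their variances, $\tau$ their covariance, and $\varrho$ their correlation. The pre-test statistic is $\widetilde F=Q_{XX}/\widehat\Phi[X]^{1/2}$.

The jackknife IV estimator is $\widehat\beta=Y'P_0X/X'P_0X$. The variance estimator of MS can be written as $\widehat V=D(Y-\widehat\beta X)/Q_{XX}^2$, where
\begin{equation}\label{eq:D}
D(x)=\frac1K\sum_i(P_0X)_i^2\,\frac{x_i(M_ix)}{M_{ii}}+\frac1K\sum_{i\ne j}\widetilde P_{ij}^2\,x_ix_j(M_iX)(M_jX).
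\end{equation}
Set $Wald(\beta_0)=(\widehat\beta-\beta_0)^2/\widehat V$.

\begin{theorem}\label{thm:pre}
Suppose that the conditions of Theorem \ref{thm:power}(c) hold and that $\beta=\beta_0$. Let $(\omega,\nu)$ be bivariate normal with means $0$ and $S=\mu^2/\sqrt{K\Upsilon}$, unit variances, and correlation $\varrho$. Write $W_\varrho(\omega,\nu)=\omega^2/(1-2\varrho\,\omega/\nu+\omega^2/\nu^2)$. Then
$$
\sup_{x,y}\left|\PP\{Wald(\beta_0)\le x,\ \widetilde F\le y\}-\PP\{W_\varrho(\omega,\nu)\le x,\ \nu\le y\}\right|\to0.
$$
\end{theorem}

The proof explains why the rate conditions in Theorems \ref{thm:alt} and \ref{thm:pre} differ. In $\widehat\Phi$, two of the four factors are not residualized by $M$, and we need $\|\Delta\Pi\|^2=o(K)$. In the first sum of (\ref{eq:D}) there are three such factors, and we need $\|\Pi\|^3=o(K)$.

\section{Conclusion}\label{sec:con}

The identification boundary of MS can be derived from a random-sign mixture, a replacement argument, and one variance bound. This route also gives a finite-sample form of the impossibility theorem and a rate for the cross-fit variance estimator. The rate determines how far the normal approximation to the AR statistic extends. The practical recommendations of MS are unchanged.

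\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baraud, Y. (2002). ``Non-asymptotic Minimax Rates of Testing in Signal Detection.'' \emph{Bernoulli} 8, 577--606.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chao, J.C., Swanson, N.R., Hausman, J.A., Newey, W.K., and Woutersen, T. (2012). ``Asymptotic Distribution of JIVE in a Heteroskedastic IV Regression with Many Instruments.'' \emph{Econometric Theory} 28, 42--86.

Crudu, F., Mellace, G., and S\'andor, Z. (2026). ``Jackknife Instrumental Variable Inference.'' arXiv:2604.15437.

Dufour, J.-M. (1997). ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models.'' \emph{Econometrica} 65, 1365--1387.

Efron, B., and Stein, C. (1981). ``The Jackknife Estimate of Variance.'' \emph{Annals of Statistics} 9, 586--596.

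Ingster, Yu.I., and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). ``Leave-out Estimation of Variance Components.'' \emph{Econometrica} 88, 1859--1898.

Lim, D., Wang, W., and Zhang, Y. (2024). ``A Conditional Linear Combination Test with Many Weak Instruments.'' \emph{Journal of Econometrics} 238. arXiv:2207.11137.

Marcinkiewicz, J., and Zygmund, A. (1937). ``Sur les fonctions ind\'ependantes.'' \emph{Fundamenta Mathematicae} 29, 60--90.

Mikusheva, A., and Sun, L. (2022). ``Inference with Many Weak Instruments.'' \emph{Review of Economic Studies} 89, 2663--2686. Statements are cited from arXiv:2004.12445.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). ``Noise Stability of Functions with Low Influences: Invariance and Optimality.'' \emph{Annals of Mathematics} 171, 295--341.

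M\"uller, U.K. (2011). ``Efficient Tests Under a Weak Convergence Assumption.'' \emph{Econometrica} 79, 395--435.

Rotar', V.I. (1979). ``Limit Theorems for Polylinear Forms.'' \emph{Journal of Multivariate Analysis} 9, 511--530.

Sunada, K., Matsushita, Y., and Otsu, T. (2026). ``Power Enhancement via Cross-fit Variance Estimation: Applications to Specification, Overidentification, and Many-restriction Testing.'' arXiv:2610.06119.
\par}

\section{Appendix with Proofs}

Constants $C$ may change from line to line and depend only on the constants in the hypotheses. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

We use two standard inequalities for independent $\xi_1,\dots,\xi_N$. If they are scalar with mean zero, the Marcinkiewicz-Zygmund (1937) and Minkowski inequalities give
\begin{equation}\label{eq:MZ}
\|u'\xi\|_p\le C\|u\|\max_i\|\xi_i\|_p\qquad(u\in\R^N,\ 2\le p\le6).
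\end{equation}
For the second inequality they may be vectors. If $f$ is a square-integrable function of all of them and $f_k$ is a square-integrable function of $(\xi_i)_{i\ne k}$, the Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
\begin{equation}\label{eq:ES}
\Var(f)\le\sum_k\E(f-f_k)^2.
\end{equation}
Since $P$ is a projection, $\sum_iP_{ii}=K$, $\sum_{j:j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$ and $\|M\|\le1$. Also $\|P_0\|\le1$, because $P$ and its diagonal part both lie between $0$ and $I$. Under Assumption \ref{ass:P},
\begin{equation}\label{eq:mass}
(1-\delta)K\le\sum_{i\ne j}P_{ij}^2\le K.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:neg}.}
Let $\E_0$ denote expectation under $\pi=0$. The rows of $(Y,X)$ are then i.i.d.\ $\mathcal N(0,\Omega)$ whatever the value of $\beta$, so $\E_0\psi\le\alpha$ and
$$
g=(a'\Omega^{-1}a)^{-1/2}(Z'Z)^{-1/2}Z'(Y,X)\,\Omega^{-1}a\sim\mathcal N(0,I_K).
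$$
For $s\in\{-1,1\}^K$ put $\pi_s=\theta(Z'Z)^{-1/2}s$, where $\theta^2=C_0\sigma_v^2/\sqrt K$. Each $\pi_s$ satisfies the constraint in the theorem. With $r=\theta(a'\Omega^{-1}a)^{1/2}$, the likelihood ratio of $(\beta^*,\pi_s)$ to $\pi=0$ is $\exp(rs'g-Kr^2/2)$. Its average over $s$ is
$$
L=\prod_{k=1}^K\exp(-r^2/2)\cosh(rg_k).
$$
Since $1/\cosh x\le1/(1+x^2/2)\le1-x^2/2+x^4/4$,
$$
\E_0L^{-1}\le\exp(Kr^2/2)\left(1-\tfrac12r^2+\tfrac34r^4\right)^K\le\exp\left(\tfrac34Kr^4\right)=\exp\left(\tfrac34C_0^2\gamma^2\right).
$$
By the Cauchy-Schwarz inequality and $0\le\psi\le1$,
$$
(1-\alpha)^2\le\left(\E_0[1-\psi]\right)^2\le\E_0[(1-\psi)L]\cdot\E_0L^{-1}.
$$
Now $\E_0[(1-\psi)L]$ is the average of $1-\E_{\beta^*,\pi_s}\psi$ over $s$. Hence $1-\E_{\beta^*,\pi_s}\psi\ge(1-\alpha)^2\exp(-\frac34C_0^2\gamma^2)$ for at least one $s$. $\Box$

\paragraph{Proof of Lemma \ref{lem:clt}.}
Terms of $Q$ that belong to different unordered pairs of indexes are uncorrelated, so
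\begin{equation}\label{eq:varQ}
\Var(Q)=\frac1K\sum_{i<j}P_{ij}^2\,\E(\xi_i\zeta_j+\xi_j\zeta_i)^2\le C.
\end{equation}
Replace the pairs $(\xi_k,\zeta_k)$, one at a time, by independent centered Gaussian pairs with the same covariances. This does not change (\ref{eq:varQ}). At step $k$ write
$$
Q=Q_k+V_k,\qquad V_k=K^{-1/2}\left\{\xi_k(P_0\zeta)_k+\zeta_k(P_0\xi)_k\right\}.
$$
Here $Q_k$, $(P_0\zeta)_k$ and $(P_0\xi)_k$ do not involve pair $k$. The replacement therefore preserves the mean of $\exp(\mathrm isQ_k)(1+\mathrm isV_k-s^2V_k^2/2)$, and this expression is within $|sV_k|^3$ of $\exp(\mathrm isQ)$. By (\ref{eq:MZ}), $\E|V_k|^3\le C(P_{kk}/K)^{3/2}$ both before and after the replacement. Summing over $k$, the characteristic function changes by at most $C|s|^3/\sqrt K$.

For Gaussian pairs, $Q=g'Hg$ with $g\sim\mathcal N(0,I_{2N})$ and $H$ symmetric, where $\|H\|\le C\|P_0\|/\sqrt K$ and $\tr H=\E Q=0$. Thus $Q$ is distributed as $\sum_l\lambda_l(g_l^2-1)$, with $\max_l|\lambda_l|\le C/\sqrt K$ and $2\sum_l\lambda_l^2=\Var(Q)$. Replacing each summand by a centered normal variable of the same variance changes the characteristic function, in the same way, by at most $C|s|^3\sum_l|\lambda_l|^3\le C|s|^3/\sqrt K$. $\Box$

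\bigskip
All results on variance estimation rest on the next lemma. In its applications, the last $4-q$ factors are the residualized ones.

\begin{lemma}\label{lem:lln}
Let $t$ range over a finite set. Let weights $w_t\ge0$ and vectors $u_{ta}\in\R^N$, $a=1,\dots,4$, satisfy
\begin{equation}\label{eq:cond}
\sum_tw_t\le CK,\qquad\|u_{ta}\|\le1,\qquad\sum_tw_t(u_{ta}'z)^2\le C\|z\|^2\quad\text{for all }z\in\R^N.
\end{equation}
For an $N\times4$ matrix $x$ with columns $x^{(a)}$, define $T(x)=\sum_tw_t\prod_{a=1}^4u_{ta}'x^{(a)}$. Let $\xi$ be such a matrix with independent mean-zero rows and uniformly bounded sixth moments. Let $q\in\{2,3\}$. Let $m$ be non-random, with $\|m^{(a)}\|\le\rho$ for all $a$ and $\max_t|u_{ta}'m^{(a)}|\le C$ for $a>q$. Then
$$
\E\left|T(m+\xi)-\E T(\xi)\right|\le C\left(K^{5/6}+\rho\sqrt K+\rho^q\right).
$$
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:lln}.}
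Put $L_{ta}=u_{ta}'\xi^{(a)}$. By (\ref{eq:MZ}), $\|L_{ta}\|_6\le C$.

\emph{Step 1: if all entries of $\xi$ are bounded by $2b$, then $\Var T(\xi)\le Cb^2K$.} Let $T_k$ be the value of $T(\xi)$ when row $k$ of $\xi$ is set to zero. This replaces $L_{ta}$ by $L_{ta}-u_{tak}\xi_k^{(a)}$, where $u_{tak}$ is entry $k$ of $u_{ta}$. Multiplying out,
$$
T(\xi)-T_k=\sum_a\xi_k^{(a)}G_{ak}+R_k,\qquad G_a=\sum_tw_t\Big(\prod_{c\ne a}L_{tc}\Big)u_{ta}\in\R^N,
$$
where $R_k$ collects the terms with at least two factors of the form $u_{tak}\xi_k^{(a)}$.

The last condition in (\ref{eq:cond}) bounds the operator norm of the matrix with rows $\sqrt{w_t}\,u_{ta}'$, and hence that of its transpose. Together with H\"older's inequality this gives
$$
\E\|G_a\|^2\le C\sum_tw_t\,\E\prod_{c\ne a}L_{tc}^2\le CK.
$$
Each term of $R_k$ has a coefficient of size at most $w_t\sum_au_{tak}^2$. Of its four random factors, one is bounded by $2b$ and the other three are bounded in $L^6$. Therefore
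$$
\|R_k\|_2\le Cb\,h_k,\qquad h_k=\sum_{t,a}w_tu_{tak}^2.
$$
The last condition in (\ref{eq:cond}), applied to a coordinate vector, gives $h_k\le C$. The first two give $\sum_kh_k\le CK$. By (\ref{eq:ES}),
$$
\Var T(\xi)\le Cb^2\Big(\sum_a\E\|G_a\|^2+\sum_kh_k^2\Big)\le Cb^2K.
$$

\emph{Step 2: truncation.} For general $\xi$, form $\bar\xi$ by setting to zero the entries that exceed $b$ in absolute value and then subtracting means. Step 1 applies to $\bar\xi$. The matrix $\xi-\bar\xi$ has independent mean-zero rows, and by the sixth moment bound its entries have $L^4$ norm at most $Cb^{-1/2}$. Changing the four factors one at a time, (\ref{eq:MZ}) and H\"older's inequality give $\E|T(\xi)-T(\bar\xi)|\le CKb^{-1/2}$. With $b=K^{1/3}$ we obtain
$$
\E|T(\xi)-\E T(\xi)|\le C\left(Kb^{-1/2}+b\sqrt K\right)\le CK^{5/6}.
$$

\emph{Step 3: the mean.} Let $n_t=\max_a|u_{ta}'m^{(a)}|$. By (\ref{eq:cond}), $n_t\le\rho$ and $\sum_tw_tn_t^2\le C\rho^2$. Each term of $\prod_a(L_{ta}+u_{ta}'m^{(a)})-\prod_aL_{ta}$ contains at least one non-random factor, and all but at most $q$ of these are bounded by $C$. The product of its random factors is bounded in $L^1$. Hence
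$$
\E|T(m+\xi)-T(\xi)|\le C\sum_tw_t(n_t+n_t^q)\le C\left(\rho\sqrt K+\rho^q\right),
$$
by the Cauchy-Schwarz inequality and $n_t^q\le\rho^{q-2}n_t^2$. $\Box$

\paragraph{Proof of Theorems \ref{thm:null} and \ref{thm:alt}.}
Let $\iota_i$ be the $i$th coordinate vector. For $t=(i,j)$ with $i\ne j$, take
\begin{equation}\label{eq:choice}
w_t=\widetilde P_{ij}^2,\qquad(u_{t1},u_{t2},u_{t3},u_{t4})=(\iota_i,\iota_j,M_i',M_j').
\end{equation}
The weights are symmetric and satisfy $\sum_{j:j\ne i}\widetilde P_{ij}^2\le P_{ii}/(1-\delta)^2$. Since $\|M\|\le1$, this gives (\ref{eq:cond}).

If the pairs $(\xi_i,\zeta_i)$ are independent with mean zero and $i\ne j$, then $\E[\zeta_i\zeta_j\xi_k\xi_l]=0$ unless $\{k,l\}=\{i,j\}$. This yields the identity for which MS chose their weights:
\begin{equation}\label{eq:unbiased}
\widetilde P_{ij}^2\,\E[\zeta_i\zeta_j(M_i\xi)(M_j\xi)]=P_{ij}^2\,\E[\zeta_i\xi_i]\,\E[\zeta_j\xi_j].
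\end{equation}
Now let scalar errors $\xi_i$ satisfy Assumption \ref{ass:err}. Then $\E\widehat\Phi[\xi]=\Phi[\xi]$ by (\ref{eq:unbiased}), and $\Phi[\xi]$ is bounded away from zero and infinity by (\ref{eq:mass}). Lemma \ref{lem:lln}, with four equal columns and $q=2$, gives
\begin{equation}\label{eq:rate}
\E\left|\frac{\widehat\Phi[m+\xi]}{\Phi[\xi]}-1\right|\le C\left(K^{-1/6}+\frac{\|m\|}{\sqrt K}\right)\qquad\text{if }\|m\|^2\le K\text{ and }\|Mm\|\le C.
\end{equation}
For Theorem \ref{thm:null}, take $m=0$ and $\xi=e$. The normal limit then follows from Lemma \ref{lem:clt}. For Theorem \ref{thm:alt}, take
\begin{equation}\label{eq:norm}
m=\frac{\Delta\Pi}{\sqrt{1+\Delta^2}},\qquad\xi=\frac{e+\Delta v}{\sqrt{1+\Delta^2}}.
\end{equation}
These errors satisfy Assumption \ref{ass:err} uniformly in $\Delta$, and $\|Mm\|^2\le C\|m\|^2/K$. By homogeneity, the ratio in (\ref{eq:rate}) equals $\widehat\Phi/\Phi$. $\Box$

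\paragraph{Proof of Theorem \ref{thm:power}.}
It suffices to prove convergence along arbitrary sequences $\Delta=\Delta_N$ and $z=z_N$ in the stated ranges. Use (\ref{eq:norm}), so that $\|m\|^2\le\Pi'\Pi=o(K)$. By (\ref{eq:rate}), $\widehat\Phi/\Phi\to^p1$. When $\widehat\Phi>0$,
\begin{equation}\label{eq:dec}
AR(\beta_0)=(d+U)\sqrt{\Phi/\widehat\Phi},\qquad d=\frac{m'P_0m}{\sqrt{K\Phi[\xi]}}=\frac{\Delta^2\mu^2}{\sqrt{K\Phi}},\qquad U=\frac{\xi'P_0\xi+2m'P_0\xi}{\sqrt{K\Phi[\xi]}}.
\end{equation}
Since $\Var(m'P_0\xi)\le C\|m\|^2=o(K)$, Lemma \ref{lem:clt} gives $U\Rightarrow\mathcal N(0,1)$.

The event $AR(\beta_0)<z$ can be written as $U+z\big(1-(\widehat\Phi/\Phi)^{1/2}\big)<z-d$. For bounded $z$, the left side converges to $\mathcal N(0,1)$. Its distribution function converges uniformly, because $F$ is continuous. This proves (a), and taking $z=z_{1-\alpha}$ gives (b).

In case (c), $|d|\le C\|m\|^2/\sqrt K=o(K^{1/6})$, while (\ref{eq:rate}) gives $\widehat\Phi/\Phi=1+O_p(K^{-1/6})$. Thus $AR(\beta_0)-d=U+o_p(1)\Rightarrow\mathcal N(0,1)$, and the distribution functions again converge uniformly. $\Box$

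\paragraph{Proof of Proposition \ref{prop:ex}.}
Let $N=2K$, and let the instruments be the indicators of $K$ disjoint pairs. Then $P_{ij}=1/2$ if $i$ and $j$ lie in the same pair, and $P_{ij}=0$ otherwise. Take $\Pi_i=\theta=K^{-1/6}$ for all $i$. Let all $e_i$ and $v_i$ be i.i.d.\ from a fixed bounded distribution with mean zero, variance $1/2$ and third moment $\kappa/2\ne0$.

For $\Delta=1$, the errors $\eta_i$ have variance one and third moment $\kappa$. Thus $\Phi=1$, $\mu^2=K\theta^2$, and $d=1/\theta$ in (\ref{eq:dec}). The estimator $\widehat\Phi$ is the average of $K$ independent copies of the bounded variable
$$
-\tfrac12(\theta+\eta_1)(\theta+\eta_2)(\eta_1-\eta_2)^2,
$$
whose mean is $1-\kappa\theta-\theta^2$. Hence $\widehat\Phi=1-\kappa\theta+O_p(\theta^2)$ and $d(\widehat\Phi^{-1/2}-1)\to^p\kappa/2$. By (\ref{eq:dec}), $AR(\beta_0)-d\Rightarrow\mathcal N(\kappa/2,1)$. Therefore $\mathcal E_N(1,d)\to|F(-\kappa/2)-1/2|>0$. $\Box$

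\paragraph{Proof of Theorem \ref{thm:pre}.}
\emph{Step 1: the quadratic forms.} For fixed $a,b\in\R$,
\begin{equation}\label{eq:comb}
aQ_{Xe}+b\Big(Q_{XX}-\frac{\mu^2}{\sqrt K}\Big)=\frac{v'P_0(ae+bv)}{\sqrt K}+\frac{\Pi'P_0(ae+2bv)}{\sqrt K}.
\end{equation}
The last term has $L^2$ norm $O(\|\Pi\|/\sqrt K)=o(K^{-1/6})$. By (\ref{eq:varQ}), the first term on the right has variance $K^{-1}\sum_{i<j}P_{ij}^2\,\E(\epsilon_i'B\epsilon_j)^2$, where $B=\left(\begin{smallmatrix}0&a\\a&2b\end{smallmatrix}\right)$. Each of these expectations lies between $(c^*)^2\tr B^2$ and $(C^*)^2\tr B^2$. By (\ref{eq:mass}), the eigenvalues of the covariance matrix of $(Q_{Xe},Q_{XX})$ are therefore bounded away from zero and infinity for large $N$.

It suffices to prove the theorem along subsequences on which this matrix converges and $S\to S_\infty\in[-\infty,\infty]$. Then $\varrho\to\varrho_\infty\in(-1,1)$. Put $\omega_N=Q_{Xe}/\sqrt\Psi$ and $\nu_N=Q_{XX}/\sqrt\Upsilon$. By Lemma \ref{lem:clt} and the Cram\'er-Wold device, $(\omega_N,\nu_N-S)\Rightarrow(g_1,g_2)$, a centered normal pair with unit variances and correlation $\varrho_\infty$.

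By (\ref{eq:comb}), $\Upsilon=\Phi[v]+o(K^{-1/6})$. So (\ref{eq:rate}), with $m=\Pi$ and $\xi=v$, gives $\widehat\Phi[X]/\Upsilon=1+O_p(K^{-1/6})$. Since $S=o(K^{1/6})$, it follows that $\widetilde F=\nu_N+o_p(1)$.

\emph{Step 2: the Wald denominator.} Fix $s\in\{-1,0,1\}$, and let $x=e-sX=-s\Pi+\zeta$, where $\zeta=e-sv$. Note that $\|M\Pi\|\to0$ and $\|\Pi\|^3=o(K)$. We apply Lemma \ref{lem:lln} with $\rho=\|\Pi\|$ to both sums in (\ref{eq:D}). For the second sum, use (\ref{eq:choice}), the columns $(x,x,X,X)$ and $q=2$. For the first, omit the zero terms with $P_{ii}=0$, and use the columns $(X,X,x,x)$, $q=3$ and
$$
t=i,\qquad w_i=P_{ii}/M_{ii},\qquad u_{i1}=u_{i2}=P_0\iota_i/\sqrt{P_{ii}},\qquad u_{i3}=\iota_i,\qquad u_{i4}=M_i'.
$$
Condition (\ref{eq:cond}) holds because $M_{ii}\ge1-\delta$, $\|P_0\iota_i\|^2\le P_{ii}$, and $P_0$ and $M$ are contractions.

Since $(P_0v)_i$ does not involve observation $i$,
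$$
\E\left[(P_0v)_i^2\,\zeta_i(M_i\zeta)\right]=M_{ii}\,\E\zeta_i^2\sum_{j:j\ne i}P_{ij}^2\,\E v_j^2.
$$
Together with (\ref{eq:unbiased}), Lemma \ref{lem:lln} now gives
\begin{align*}
D(e-sX)&=\frac1K\sum_{i\ne j}P_{ij}^2\left\{\E\zeta_i^2\,\E v_j^2+\E[\zeta_iv_i]\,\E[\zeta_jv_j]\right\}+o_p(1)\\
&=\Psi-2s\tau+s^2\Upsilon+o_p(1),
\end{align*}
where the second line uses (\ref{eq:varQ}) and (\ref{eq:comb}) with $(a,b)=(1,-s)$.

The function $s\mapsto D(e-sX)$ is a quadratic polynomial, so these three values determine its coefficients up to $o_p(1)$. By Step 1, $(\Psi-2s\tau+s^2\Upsilon)/(1+s^2)$ is bounded away from zero. Hence $D(e-sX)/(\Psi-2s\tau+s^2\Upsilon)\to^p1$ uniformly over $s\in\R$. Taking $s=\widehat\beta-\beta_0=Q_{Xe}/Q_{XX}$ gives
$$
Wald(\beta_0)=\frac{Q_{Xe}^2}{D(e-sX)}=W_\varrho(\omega_N,\nu_N)(1+o_p(1)).
$$

\emph{Step 3: the limit.} By the continuous mapping theorem, $(Wald(\beta_0),\widetilde F-S)$ and $(W_\varrho(\omega,\nu),\nu-S)$ both converge in distribution to $(W_{\varrho_\infty}(g_1,g_2+S_\infty),g_2)$. If $S_\infty$ is infinite, the first coordinate is read as $g_1^2$. This coordinate has no atoms, because each of its level sets lies in the zero set of a nonzero polynomial in $(g_1,g_2)$. The limit therefore has a continuous distribution function, and both sequences of distribution functions converge to it uniformly. Shifting $y$ by $S$ completes the proof. $\Box$

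\end{document}
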